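# Multi-User Dueling Bandits: The Five Regret Rates of Nash Social Welfare

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fair multi-user dueling bandit, a learner uses pairwise comparisons from several users to maximize their Nash Social Welfare. Ahmed and Ghasemi (2026) introduced this problem and proved regret bounds of order $T^{2/3}$, up to logarithms, for horizon $T$. We determine the optimal order of regret around every instance. On a small neighborhood of any instance, the minimax regret is $0$, $\Theta(\log T)$, $\Theta(T^{1/3})$, $\Theta(\sqrt T)$ or $\Theta(T^{2/3})$. All five cases occur, and a linear-algebraic test decides between them. The rate $T^{2/3}$ is confined to a set of measure zero. One algorithm, which knows nothing about the instance, attains each nonzero rate up to a constant factor and has regret $O(\log T)$ in the remaining case. We also show that regret $O(\sqrt T)$ is attainable on every fixed instance, and we find the exact trade-off in exponents between such fixed-instance guarantees and locally uniform ones.

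## 1 Introduction

A shared decision, such as a playlist or a menu, often has to be learned from comparisons made by people who disagree. Ahmed and Ghasemi (2026) model this as a dueling bandit with $K$ arms and $D$ users. Each user values an arm by how it fares against that user's Condorcet winner, and the learner seeks a distribution over arms that maximizes the product of the users' values. They prove a worst-case lower bound of $\Omega(T^{2/3}\min(K,D)^{1/3})$. Their upper bounds have leading term $(D^2K|W|\log(DKT))^{1/3}T^{2/3}$, where $W$ is the set of winners.

These bounds give every instance the same exponent. The exponent $2/3$, however, needs two things at once: several policies must be nearly tied, and the comparison that separates them must be expensive. Otherwise the curvature of the objective, or the comparisons that good policies make anyway, allow faster learning. We determine exactly how much faster.

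**Contributions.**

- **Classification:** We assign every instance one of five types. We prove that the minimax regret near it has order $0$, $\log T$, $T^{1/3}$, $\sqrt T$ or $T^{2/3}$ accordingly (Corollary 4.4). The only assumption is that Condorcet winners exist, and no logarithmic factor is lost.
- **One Algorithm for All Types:** Fair-Adapt attains every nonzero rate without knowing the type (Theorem 4.3). Its regret is $O(\log T)$ or $O(\sqrt T)$ on almost every instance. It also keeps the leading term above, with $\log(2DK)$ in place of $\log(DKT)$.
- **Fixed Instances:** Regret $O(\sqrt T)$ is attainable on every fixed instance, and this exponent is optimal. A guarantee of $O(T^\alpha)$ on every instance, with $\alpha\in[1/2,2/3]$, costs exactly order $T^{1-\alpha/2}$ near the hardest type (Theorem 4.5).

## 2 Related Work

**Fairness in Multi-armed Bandits.** The closest work is Ahmed and Ghasemi (2026), whose model we use unchanged. It builds on the dueling bandits of Yue et al. (2012). With numerical rewards, Hossain et al. (2021) and Jones et al. (2023) obtain $\tilde O(\sqrt T)$ regret for the product of utilities, and Zhang et al. (2024) study the geometric mean.

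**Classification of Regret Rates.** Bartók et al. (2014) classify finite partial monitoring games by their global minimax rate. Bartók et al. (2012) obtain $\tilde O(\sqrt T)$ regret in the easy regions of hard games. Our result is in the same spirit, but it concerns a continuum of actions and a nonlinear objective. Berthet and Perchet (2017) derive fast rates from curvature in bandit optimization. A split between $\log T$ and $\sqrt T$, according to whether optimal play is informative, is known in pricing (Broder and Rusmevichientong, 2012) and in control (Ziemann and Sandberg, 2022; Liu, 2026).

**Techniques.** We borrow policy elimination from Dudík et al. (2011), and horizon-dependent confidence levels from Audibert and Bubeck (2009) and Auer and Ortner (2010). The lower bounds use standard testing arguments and the van Trees inequality (Gill and Levit, 1995). Hiding information in duels with an unattractive winner is the idea behind the lower bound of Ahmed and Ghasemi.

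## 3 Preliminaries

### 3.1 Problem Definition

There are $K\ge2$ arms and $D$ users. User $d$ prefers arm $i$ to arm $j$ with probability $P_{d,i,j}=1-P_{d,j,i}$. A *policy* is a distribution on $[K]$. In round $t$ the learner chooses policies $\pi_t,\pi'_t$, draws one arm from each independently, and sees an independent comparison of the two arms from every user. The horizon $T\ge2$ is known.

### 3.2 Condorcet Winner

**Assumption 3.1.** Each user $d$ has an arm $w_d$ with $P_{d,w_d,a}>1/2$ for all $a\ne w_d$.

An *instance* is a tensor $P$ satisfying this assumption. Put
$$W=\{w_1,\dots,w_D\},\qquad \Delta=\min_{d,\;a\ne w_d}\big(P_{d,w_d,a}-\tfrac12\big),\qquad S_{da}=2P_{d,a,w_d}.$$
The *score matrix* $S$ has $S_{d,w_d}=1$, and its other entries lie in $[0,1)$. An instance is *positive* if all its scores are positive.

Neighborhoods are taken within the set of instances, and the winners are constant on small ones. "Almost every" refers to Lebesgue measure on the entries $P_{d,i,j}$ with $i<j$.

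### 3.3 Nash Social Welfare

The welfare of a policy, its gap, and the expected regret are
$$f_S(\pi)=\prod_{d=1}^D(S\pi)_d,\qquad g_S(\pi)=\max f_S-f_S(\pi),\qquad R_T(P)=\mathbb E\sum_{t=1}^T\frac{g_S(\pi_t)+g_S(\pi'_t)}2 .$$
We also write $f_P$ and $g_P$. The minimax regret on a set $U$ of instances is
$$\mathcal R_T(U)=\inf_{\text{algorithms}}\ \sup_{Q\in U}R_T(Q).$$

All optimal policies have the same utility vector $u=S\pi^*$, and
$$\gamma_a:=D-\sum_d S_{da}/u_d\ge0$$
for every arm (Lemma A.1). The *active set* is $A=\{a:\gamma_a=0\}$. Optimal policies are supported on $A$.

### 3.4 Instance Types

An arm is *dispensable* if some optimal policy gives it probability zero, and *indispensable* otherwise. A set of arms is *dependent* or *independent* according to whether its columns in $S$ are linearly dependent.

**Definition 3.2.** The type of $P$ and its rate $\rho_P(T)$ are given by the first row whose condition holds.

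| Type | Condition | $\rho_P(T)$ |
|---|---|---|
| V | $A\setminus\{w\}$ is dependent for some dispensable winner $w$ | $T^{2/3}$ |
| IV | $A$ is dependent, or $A\setminus\{w\}$ has at least two arms for some dispensable winner $w$ | $T^{1/2}$ |
| III | Some active arm is dispensable | $T^{1/3}$ |
| II | At least two arms are active | $\log T$ |
| I | Exactly one arm is active | $0$ |

An instance is *regular* if $A$ is independent and no active arm is dispensable. Almost every instance is regular (Lemma A.4). A regular instance has type I if $|A|=1$. Otherwise it has type II if $W\subseteq A$, and type IV if not. Every instance of type I or II is regular.

## 4 Fair Multi-User Dueling Bandit

We give the lower bounds first and then the algorithms. Full proofs are in Appendix A. Unless called absolute, constants may depend on $K$, $D$, the instance and the neighborhood. They never depend on $T$.

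### 4.1 Hardness Result

**Theorem 4.1.** For every instance $P$ and every neighborhood $U$ of $P$,
$$\mathcal R_T(U)=\Omega(\rho_P(T)).$$
Moreover, if an algorithm has regret $O(T^\alpha)$ on each instance for some $\alpha<1$, then its regret is $\Omega(\log T)$ on each instance of type I.

*Proof sketch.* We move to a convenient nearby instance and change one score $S_{da}$ by $\epsilon$. Detecting the change takes about $\epsilon^{-2}$ duels between $a$ and $w_d$. Missing it costs $\epsilon$ per round if it breaks a tie, and $\epsilon^2$ per round if it only moves a unique optimum. Balancing the two costs gives the polynomial rates.

| Case | Cost of detecting | Cost of missing | $\epsilon$ |
|---|---|---|---|
| V | $\epsilon^{-2}$ | $\epsilon T$ | $T^{-1/3}$ |
| IV, $A$ dependent | more than $T$ duels | $\epsilon T$ | $cT^{-1/2}$ |
| IV, $A$ independent | $\epsilon^{-2}$ | $\epsilon^2T$ | $T^{-1/4}$ |
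| III | $\epsilon^{-4}/T$ | $\epsilon^2T$ | $T^{-1/3}$ |

In type III, the informative arm is active but unused. Giving it probability $h$ costs about $h^2$ per round, so $n$ duels cost about $n^2/T$. In type II, estimation error alone costs about $1/t$ in round $t$.

### 4.2 Fair-Elimination Algorithm

Algorithm 1 assumes that the winners are known and maintains a shrinking set of policies. The shape of this set determines how accurately each arm must be measured. It also determines whether a duel is cheaper to play directly or to obtain by playing two surviving policies. Write $\ell=\log(2DK)$ and $\log_+=\max\{\log,0\}$.

**Algorithm 1: Fair-Elimination**

Let $\Pi_0$ be the set of all policies. For $k=0,1,\dots$, with $\eta_k=2^{-k}$:

1. Let $\delta$ be the $\ell_1$-diameter of $\Pi_k$. Let $m_a=\max_{\pi\in\Pi_k}\pi(a)$, attained at $\pi^{(a)}$.
2. Set
$$x_a=\min\{1,Km_a,KD\delta\},\qquad n_a=1+\Big\lfloor \frac{288D^2x_a^2}{\eta_k^2}\Big\rfloor,\qquad p_{aw}=\min\Big\{1,\frac{\eta_k}{m_am_w}\Big\},$$
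$$b_k=\sum_{w\in W}\sum_{a\ne w}p_{aw}n_a,\qquad L_k=\big\lceil\ell+\log_+(T\eta_k/b_k)\big\rceil .$$
Here $p_{aw}=1$ if $m_am_w=0$.
3. If $b_kL_k>T\eta_k$, play one policy of $\Pi_k$ against itself until the end.
4. Otherwise, for each $w\in W$ and $a\ne w$, collect $L_kn_a$ new outcomes of the duel $(a,w)$. If $p_{aw}=1$, play this duel directly. If $p_{aw}<1$, play $(\pi^{(a)},\pi^{(w)})$ until the duel has occurred that often.
5. For $a\ne w_d$, let $\hat S_{da}$ be twice user $d$'s empirical win rate of $a$ against $w_d$, clipped to $[0,1]$. Put $\hat S_{d,w_d}=1$ and
$$\Pi_{k+1}=\Big\{\pi\in\Pi_k: f_{\hat S}(\pi)\ge\max_{\Pi_k}f_{\hat S}-\eta_k/4\Big\}.$$

**Theorem 4.2.** Given the correct winners, Fair-Elimination has regret $O\big((D^2K|W|\ell)^{1/3}T^{2/3}\big)$ on every instance, with an absolute constant. Every $P$ of type III, IV or V has a neighborhood on which the regret is uniformly $O(\rho_P(T))$.

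### 4.3 Fair-Adapt Algorithm

For types I and II, greedy play is enough. The full algorithm spends a short time trying to certify this.

A *box* is a set of matrices in $[0,1]^{D\times K}$ with $S_{d,w_d}=1$ and every other entry confined to a closed interval. A box $\mathcal B$ is *$H$-easy* if one of the following holds.

- **(E1)** A single arm is an optimal policy for every matrix in $\mathcal B$.
- **(E2)** Every $S\in\mathcal B$ has a unique optimal policy $\psi(S)$, and there is a set $A'\supseteq W$ such that, for all $S,S'\in\mathcal B$,
$$\min_{a\in A'}\psi(S)(a)\ge\frac1H,\qquad g_S(\psi(S'))\le H\sum_d\sum_{a\in A'}(S_{da}-S'_{da})^2 .$$

These conditions depend only on the box, so checking them uses no samples.

**Algorithm 2: Fair-Adapt**

1. Find the winners with Algorithm 3 (Appendix B).
2. For $j=1,2,\dots$, while $8^jDK\log(2DKT)\le T^{1/3}$:
   - Play each duel $(a,w)$ with $w\in W$ and $a\ne w$ exactly $\lceil4^{j+1}\log(2DKT)\rceil$ times, and form $\hat S$ as in Algorithm 1.
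   - Let $\mathcal B$ be the box of matrices entrywise within $2^{-j}$ of $\hat S$. If it is $2^j$-easy, go to step 4.
3. Run Fair-Elimination until the end.
4. Under (E1), play that arm against itself. Under (E2), use epochs of lengths $1,2,4,\dots$, and in each play $\psi(\tilde S)$ against itself. Here $\tilde S$ is estimated from the previous epoch and clipped to $\mathcal B$. Entries without data take any value allowed by $\mathcal B$.

All routines use the parameter $T$ and are cut off at the horizon.

**Theorem 4.3.** On every instance, Fair-Adapt satisfies
$$R_T=O\Big(\frac{K\min(K,D)}{\Delta^2}\log(2DKT)+\big(D^2K|W|\log(2DK)\big)^{1/3}T^{2/3}\Big)$$
with an absolute constant. Every instance $P$ has a neighborhood $U$ such that
$$\sup_{Q\in U}R_T(Q)=O\big(\rho_P(T)+\log T\big).$$

Near a type I instance the active arm remains optimal (Lemma A.2(a)), so playing it has zero regret. Theorems 4.1 and 4.3 therefore give our main result.

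**Corollary 4.4.** For every instance $P$ and every sufficiently small neighborhood $U$ of $P$,
$$\mathcal R_T(U)=\Theta(\rho_P(T)).$$

### 4.4 Fair-Explore-Then-Commit Algorithm

Consider the Fair-ETC scheme of Ahmed and Ghasemi with a different exploration length. Find the winners with Algorithm 3, play each duel $(a,w)$ with $w\in W$ and $a\ne w$ exactly $\lceil T^\alpha\rceil$ times, and commit to a maximizer of $f_{\hat S}$.

**Theorem 4.5.** Let $\alpha\in[1/2,2/3]$.

- **(a)** This algorithm has regret $O(T^\alpha)$ on every fixed instance. Its regret is uniformly $O(T^{1-\alpha/2})$ on a neighborhood of every instance.
- **(b)** Any algorithm with regret $O(T^\alpha)$ on every fixed instance has worst-case regret $\Omega(T^{1-\alpha/2})$ on every neighborhood of a type V instance.
- **(c)** Any algorithm has $\limsup_T R_T(Q)/\sqrt T>0$ for almost every $Q$ of type IV.

**Scope of the Bounds.** The results are sharp in $T$. We do not claim optimal dependence of the constants on $K$, $D$ or $\Delta$, nor polynomial running time for Algorithms 1 and 2.

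**The Geometric Mean.** We have $K^{-D}\le\max f_S\le1$, and $(1-x)/D\le1-x^{1/D}\le1-x$ on $[0,1]$. So replacing $f_S$ by $f_S^{1/D}$ changes each gap by a factor bounded in terms of $K$ and $D$. All the rates in $T$ carry over.

## 5 Examples

All five types occur with two users. Each arm below is listed by its pair of scores, and arms 1 and 2 are the winners.

| Arms | $u$ | $A$ | Type |
|---|---|---|---|
| $(1,.1),(.1,1),(.8,.8)$ | $(.8,.8)$ | $\{3\}$ | I |
| $(1,.1),(.1,1)$ | $(.55,.55)$ | $\{1,2\}$ | II |
| $(1,2/3),(1/2,1)$ | $(1,2/3)$ | $\{1,2\}$ | III |
| $(1,.1),(.1,1),(.9,.7),(.7,.9)$ | $(.8,.8)$ | $\{3,4\}$ | IV |
| $(1,.1),(.1,1),(.8,.8),(.8,.8)$ | $(.8,.8)$ | $\{3,4\}$ | V |

In the third row, the optimal policy plays only arm 1, yet $\gamma_2=2-\frac12-\frac32=0$. The first, second and fourth rows are regular, so their types persist on open sets.

## 6 Conclusion

The difficulty of a fair multi-user dueling bandit near a given instance is decided by its active arms, their linear dependencies, and which of them an optimal policy can avoid. These features produce exactly five rates. One algorithm adapts to all of them, up to an unavoidable $\log T$ in the easiest case. An efficient implementation and a similar classification for nonsmooth welfare functions remain open.

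## Appendix A. Proofs

The positive constants $c,C$ may change from line to line.

### A.1 Proofs for Section 3

**Lemma A.1.** The optimal utility vector $u$ is unique, positive and continuous in $S$. A policy with $S\pi>0$ is optimal if and only if
$$\sum_dS_{da}/(S\pi)_d\le D\quad\text{for all }a.\tag{1}$$
Every policy satisfies
$$g_S(\pi)\ge\frac{K^{-D}}{3D}\Big(\sum_a\pi(a)\gamma_a+\tfrac12\|S\pi-u\|_2^2\Big).\tag{2}$$

*Proof.* The uniform policy shows that $\max f_S\ge K^{-D}$, so $u>0$. Strict concavity of $\sum_d\log u_d$ gives uniqueness. Limits of optimal policies are optimal for the limiting matrix, so uniqueness gives continuity. The function $\log f_S$ is concave, and (1) says that its derivative toward each vertex of the simplex is nonpositive.

Let $X\in[0,3D/2]$ be the bracket in (2). For $y,z\in(0,1]$,
$$\log y\le\log z+(y-z)/z-(y-z)^2/2 .$$
Summing over users gives $f_S(\pi)\le e^{-X}\max f_S$, which also holds if $f_S(\pi)=0$. Finally, $1-e^{-X}\ge X/(1+X)\ge X/(3D)$. ∎

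We use two further facts.

- If $\lambda$ is supported on $A$, then $\sum_d(S\lambda)_d/u_d=D\sum_a\lambda_a$. Hence $S\lambda=0$ implies $\sum_a\lambda_a=0$.
- If $|W|=1$, then $u=\mathbf 1$ and $A=W$. Hence, if $|A|\ge2$, then for every arm $a$ some user has $w_d\ne a$.

**Lemma A.2.** Let $P$ have active set $A$. There are a neighborhood $U$ and a constant $C$ such that the following hold for all $Q\in U$, all policies $\pi$, and all $Q$-optimal $\pi^*$.

- **(a)** $\pi([K]\setminus A)\le Cg_Q(\pi)$.
- **(b)** If $B\subseteq A$ is independent for $P$, then
$$\|\pi-\pi^*\|_1\le C\big(\sqrt{g_Q(\pi)}+\pi(A\setminus B)+\pi^*(A\setminus B)\big).$$
- **(c)** If $a$ is indispensable for $P$, then $\pi^*(a)\ge1/C$.

In particular, if $A$ is independent, then
$$g_Q(\pi)\ge c\|\pi-\pi^*\|_1^2.\tag{3}$$

*Proof.* (a) For $a\notin A$, continuity keeps $\gamma_a$ bounded away from zero near $P$. Apply (2).

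(b) Let $S'$ be the score matrix of $Q$. Put $h=\pi-\pi^*$, and let $h_B$ be its restriction to $B$. The columns in $B$ stay uniformly independent near $P$, so
$$\|h_B\|_1\le C\|S'h_B\|_2\le C\big(\|S'h\|_2+\|h-h_B\|_1\big).$$
Bound the first term by (2). By (a), the second is at most $\pi(A\setminus B)+\pi^*(A\setminus B)+Cg_Q(\pi)$, and $g_Q\le\sqrt{g_Q}$.

(c) Otherwise there are instances $Q_n\to P$ with optimal policies satisfying $\pi_n(a)\to0$. A limit point of these policies is optimal for $P$ and avoids $a$. ∎

**Lemma A.3.** Let $U$ be a neighborhood of $P$.

- **(a)** $U$ contains a positive instance with the same winners, active set, optimal policies and dependent subsets of $A$.
- **(b)** Suppose $B\subseteq A$ contains the support of an optimal policy. Then $U$ contains a positive instance with the same winners, with active set $B$, and with an optimal policy whose support is exactly $B$. The set $B$ is dependent there if and only if it is dependent for $P$.

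*Proof.* Criterion (1), the active set and linear dependence are unchanged when rows are multiplied by positive numbers. It therefore suffices to find a suitable positive matrix arbitrarily close to $S$. We then divide each row by its largest entry, which is still the winner's.

(a) Take $S'=(1-\epsilon)S+\epsilon u\mathbf 1^\top$. For a policy $\pi$, we have $S'\pi=u$ if and only if $S\pi=u$. Also
$$\sum_dS'_{da}/u_d=D-(1-\epsilon)\gamma_a .$$
By (1), the optimal policies and the active set are unchanged. For either matrix, a dependence $\lambda$ on $A$ has $\sum_a\lambda_a=0$, and then $S'\lambda=(1-\epsilon)S\lambda$.

(b) By (a), assume that $S$ is positive. Let $\pi^0$ be optimal and supported in $B$, and put
$$\pi^1=(1-\epsilon)\pi^0+\epsilon\,\mathrm{Unif}(B),\qquad z=u-S\pi^1 .$$
Then $z=O(\epsilon)$, and $\sum_dz_d/u_d=0$ because $B\subseteq A$.

Form $S'$ by adding $z$ to every column and then multiplying the columns outside $B$ by $1-\epsilon$. Now $S'\pi^1=u$. The sum $\sum_dS'_{da}/u_d$ equals $D$ on $B$ and is smaller elsewhere. Thus $\pi^1$ is optimal and the active set is $B$. Finally, $S'\lambda=S\lambda$ whenever $\lambda$ is supported on $B$ and sums to zero. ∎

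**Lemma A.4.** Almost every instance is regular. If $P$ is regular, then all nearby instances are regular with the same active set $A$. Their optimal policy is a smooth function $\psi$ of the columns in $A$ alone. If in addition $P$ is positive and $|A|\ge2$, then $\partial\psi/\partial S_{da}\ne0$ for every $d$ and every $a\in A\setminus\{w_d\}$.

*Proof.* An optimal policy of minimal support has independent support, since otherwise we could move along a dependence until a coordinate vanished. By Lemma A.3(b), regular instances are therefore dense. The nonregular instances form a semialgebraic set, by the Tarski–Seidenberg theorem. A semialgebraic set with empty interior has measure zero.

Now let $P$ be regular, and let $S_A$ consist of the columns in $A$. Consider the equations
$$G_b:=\sum_dS_{db}/(S_Ax)_d=D\qquad(b\in A)$$
for $x\in\mathbb R^A$. At $x=\pi^*$ their Jacobian in $x$ is $-S_A^\top\mathrm{diag}(u_d^{-2})S_A$, which is invertible. The implicit function theorem gives a smooth positive solution $\psi$ near $S_A$.

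This solution sums to one, because $\sum_bx_bG_b=D$ identically. The inequalities (1) for arms outside $A$ remain strict. So $\psi$ is optimal with active set $A$, and it is unique by independence.

For the last claim, take $b\in A\setminus\{a\}$. Then $\partial G_b/\partial S_{da}=-S_{db}\pi^*(a)/u_d^2\ne0$. Differentiating $G_b=D$ shows that $\partial\psi/\partial S_{da}$ cannot vanish. ∎

### A.2 Proofs for Section 4.1

Fix an algorithm. Let $\mathbb P_Q$ be the law under $Q$ of its history, including its internal randomness. We use the chain rule for relative entropy and the inequalities
$$\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad 1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}$$
(Lattimore and Szepesvári, 2020, Chapters 14–15).

Suppose $g_Q+g_{Q'}\ge\sigma$ for all policies. Integrating against the minimum of the two laws gives
$$R_T(Q)+R_T(Q')\ge\sigma T\big(1-\mathrm{TV}(\mathbb P_Q,\mathbb P_{Q'})\big).\tag{4}$$

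For a positive instance $Q$, a user $d$ and an arm $a\ne w_d$, let $Q^\epsilon$ be obtained by adding $\epsilon$ to $S_{da}$. Let $N$ count the duels between $a$ and $w_d$, in either order. For small $|\epsilon|$, the chain rule gives
$$\mathrm{KL}(\mathbb P_Q,\mathbb P_{Q^\epsilon})\le C\epsilon^2\,\mathbb E_QN.\tag{5}$$
If $w_d$ is inactive for $Q$, Lemma A.2(a) gives
$$\mathbb E_QN\le\mathbb E_Q\sum_t\big(\pi_t(w_d)+\pi'_t(w_d)\big)\le CR_T(Q).\tag{6}$$

**Proof of Theorem 4.1.** We may assume that $U$ is open and $T$ is large. In each case, $S$, $u$ and $\pi^*$ refer to the instance $Q$ that we construct.

*Type V.* Apply Lemma A.3(b) with $B=A\setminus\{w\}$ to obtain $Q\in U$. Here $w$ is inactive, and $\pi^*$ has support $B$. Choose $\lambda\ne0$ supported on $B$ with $S\lambda=0$. Scale it so that $\pi^*\pm\lambda$ are policies. Both are optimal.

Choose $a$ with $\lambda_a>0$ and $d$ with $w_d=w$. For every policy,
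$$f_{Q^{\epsilon}}(\pi)=f_Q(\pi)+\epsilon\,\pi(a)\prod_{d'\ne d}(S\pi)_{d'}.$$
Put $f^*=\max f_Q$. Then $f_{Q^\epsilon}+f_{Q^{-\epsilon}}\le2f^*$ everywhere, whereas
$$f_{Q^\epsilon}(\pi^*+\lambda)+f_{Q^{-\epsilon}}(\pi^*-\lambda)=2f^*+2\epsilon\lambda_af^*/u_d .$$
Hence, for small $\epsilon>0$,
$$g_{Q^\epsilon}+g_{Q^{-\epsilon}}\ge c\epsilon.\tag{7}$$

Take $\epsilon=c'(1+R_T(Q))^{-1/2}$ with $c'$ small. By (5) and (6), both laws $\mathbb P_{Q^{\pm\epsilon}}$ are within total variation $1/4$ of $\mathbb P_Q$. Then (4) yields
$$\sup_{Q'\in U}R_T(Q')\ge\frac{cT}{\sqrt{1+R_T(Q)}}.\tag{8}$$
Either $R_T(Q)\ge T^{2/3}$, or the right side is at least $cT^{2/3}$.

*Type IV with $A$ dependent.* Repeat the construction with $B=A$ and any user with $w_d\ne a$. Inequality (7) still holds. Use $N\le T$ and $\epsilon=c'T^{-1/2}$ in (5). Then (4) gives regret at least $c\sqrt T$ on one of $Q^{\pm\epsilon}$.

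*Type IV with $A$ independent.* Apply Lemma A.3(b) with $B=A\setminus\{w\}$. This gives a positive regular $Q\in U$ with at least two active arms and with $w$ inactive. Choose $d$ with $w_d=w$ and any $a\in B$.

By Lemma A.4, the optimal policies of $Q$ and $Q^\epsilon$ are at distance at least $c\epsilon$. By (3), $g_Q+g_{Q^\epsilon}\ge c\epsilon^2$. Inequalities (4)–(6) give
$$R_T(Q)+R_T(Q^\epsilon)\ge c\epsilon^2T\exp\big(-C\epsilon^2R_T(Q)\big).$$
Whether or not $R_T(Q)\le\sqrt T$, it follows that
$$R_T(Q)+R_T(Q^\epsilon)\ge c\sqrt T\qquad\text{for }\epsilon=T^{-1/4}.\tag{9}$$
The same argument proves (9) with uniform constants for all $Q$ in a neighborhood of any positive regular instance of type IV.

*Type III.* Use Lemma A.3(a) to obtain a positive $Q\in U$ of the same type. Its active set is independent, so $\pi^*$ is unique. Some active arm $a$ has $\pi^*(a)=0$. Choose $d$ with $w_d\ne a$.

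Let $S^\epsilon$ be the score matrix of $Q^\epsilon$, and let $\pi^\epsilon$ be its optimal policy. The function
$$\pi\mapsto\sum_{d'}S^\epsilon_{d'a}/(S^\epsilon\pi)_{d'}$$
is Lipschitz, uniformly in small $\epsilon>0$. It equals $D+\epsilon/u_d$ at $\pi^*$, and it is at most $D$ at $\pi^\epsilon$. Thus $\|\pi^\epsilon-\pi^*\|_1\ge c\epsilon$, and (3) gives $g_Q+g_{Q^\epsilon}\ge c\epsilon^2$.

Inequality (3) also gives $\pi(a)\le C\sqrt{g_Q(\pi)}$. By Cauchy–Schwarz, $\mathbb E_QN\le C\sqrt{TR_T(Q)}$. Take $\epsilon=T^{-1/3}$. Either $R_T(Q)>T^{1/3}$, or (5) is bounded by a constant. In the second case, (4) gives $R_T(Q)+R_T(Q^\epsilon)\ge cT^{1/3}$.

*Type II.* Use Lemma A.3(a) to obtain a positive regular $Q\in U$. Choose $a\in A$ and $d$ with $w_d\ne a$. By Lemma A.4, some coordinate $\varphi(\theta)$ of the optimal policy of $Q^\theta$ has $\varphi'(0)\ne0$. Take a small interval around $0$ on which $\varphi'$ is bounded away from zero. Give $\theta$ a squared-cosine prior vanishing at its endpoints. This prior has finite Fisher information $J$.

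For such a prior and a smooth likelihood with Fisher information $I(\theta)$, the van Trees inequality (Gill and Levit, 1995) says that every estimator satisfies
$$\mathbb E(\hat\varphi-\varphi(\theta))^2\ge\frac{(\mathbb E\varphi'(\theta))^2}{\mathbb EI(\theta)+J}.$$

Each round contains at most one Bernoulli observation that depends on $\theta$, and its mean is bounded away from $0$ and $1$. So the history before round $t$ has $I(\theta)\le Ct$. Use the corresponding coordinates of $\pi_t$ and $\pi'_t$ as estimators. By (3), the prior average of the regret in round $t$ is at least $c/t$. Summing gives $c\log T$.

*Type I.* Only the second assertion needs proof. Let $A=\{a\}$. Let $Q$ have all its entries in $(0,1)$, with one arm other than $a$ as every user's winner. The continuous function $g_P+g_Q$ has no zero, so it is at least $c$.

The duel $(a,a)$ carries no information, and every other duel carries bounded relative entropy. Lemma A.2(a) therefore gives $\mathrm{KL}(\mathbb P_P,\mathbb P_Q)\le CR_T(P)$. By (4),
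$$R_T(P)+R_T(Q)\ge cTe^{-CR_T(P)}.$$
If the left side is $O(T^\alpha)$ with $\alpha<1$, then $R_T(P)=\Omega(\log T)$. ∎

### A.3 Proofs for Section 4.2

The next lemma refines the Lipschitz bound of Hossain et al. (2021) to differences between two policies.

**Lemma A.5.** Let $S,S'\in[0,1]^{D\times K}$, let $\pi,\pi'$ be policies, and put
$$z_a=\min\big\{\max(\pi(a),\pi'(a)),\ D\|\pi-\pi'\|_1\big\}.$$
Then
$$\big|(f_{S'}(\pi)-f_{S'}(\pi'))-(f_S(\pi)-f_S(\pi'))\big|\le\sum_{d,a}z_a|S'_{da}-S_{da}|.$$

*Proof.* The derivative of $f_S(\pi)-f_S(\pi')$ with respect to $S_{da}$ is
$$\pi(a)\prod_{d'\ne d}(S\pi)_{d'}-\pi'(a)\prod_{d'\ne d}(S\pi')_{d'}.$$
Both products lie in $[0,1]$, and they differ by at most $(D-1)\|\pi-\pi'\|_1$. So the derivative has absolute value at most $z_a$. Integrate along the segment from $S$ to $S'$. ∎

Call $\Pi_k$ *valid* if it contains every optimal policy and all its members have gap at most $\eta_k$.

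**Lemma A.6.** Let $\kappa\in\{1/2,1,2\}$. Suppose $b_k\le\beta\eta_k^{-\kappa}$ whenever $\Pi_k$ is valid. Then Fair-Elimination has regret
$$O\big((\beta\ell)^{1/(1+\kappa)}T^{\kappa/(1+\kappa)}\big),$$
with an absolute constant.

*Proof.* To define the events below, let the algorithm run past the horizon. Only the first $T$ rounds count toward regret.

*Validity.* Say that phase $k$ succeeds if $x_a|\hat S_{da}-S_{da}|\le\eta_k/(12D)$ for all $d,a$. By Hoeffding's inequality, $n$ outcomes give a score error above $\epsilon$ with probability at most $2e^{-n\epsilon^2/2}$. Given the past, phase $k$ therefore fails with probability at most
$$2DKe^{-L_k}\le b_k/(T\eta_k).$$

For $\pi,\pi'\in\Pi_k$, checking the three possible values of $x_a$ gives
$$z_a\le x_a\big(\pi(a)+\pi'(a)+1/K\big).$$
On success, Lemma A.5 thus shows that every welfare difference within $\Pi_k$ is estimated to within $\eta_k/4$. If $\Pi_k$ is valid, all optimal policies then survive, and every survivor has gap at most $\eta_k/2$. So $\Pi_{k+1}$ is valid.

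Let $\mathcal G_k$ be the event that phase $k$ is reached with no earlier failure. Since $\Pi_0$ is valid, $\Pi_k$ is valid on $\mathcal G_k$.

*Cost of a phase.* Work on $\mathcal G_k$. If the algorithm commits in step 3, the remaining regret is at most $T\eta_k<b_kL_k$.

Otherwise $b_kL_k\le T\eta_k$. A direct duel costs at most $1$. An indirect one takes $1/(m_am_w)$ rounds on average, each costing at most $\eta_k$. So the expected regret of the phase is at most $b_kL_k$.

Suppose this phase fails. All later rounds other than direct duels still use policies in $\Pi_k$, and together they cost at most $T\eta_k$. A later phase $j$ makes at most $T\eta_j$ direct duels, by step 3. The regret after the failure is therefore at most $2T\eta_k$, and its expected contribution is at most $2b_k$. Altogether,
$$R_T\le3\sum_k\mathbb E\big[\mathbf 1_{\mathcal G_k}\min\{T\eta_k,\ b_kL_k\}\big].$$

*Summation.* Define $\eta_*$ by $T\eta_*=\beta\ell\eta_*^{-\kappa}$. The terms with $\eta_k\le\eta_*$ sum to at most $2T\eta_*$.

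For the other terms, write $\eta_k=y\eta_*$ with $y>1$. The function $b\mapsto b(\ell+1+\log_+(T\eta_k/b))$ is increasing, and $1+\log\ell\le\ell$. Hence, on $\mathcal G_k$,
$$b_kL_k\le\frac{T\eta_*}{\ell y^{\kappa}}\big(\ell+1+\log(\ell y^{1+\kappa})\big)\le T\eta_*\,y^{-\kappa}(2+3\log y).$$
The values of $y$ form a geometric progression with ratio $2$, so these terms sum to $O(T\eta_*)$. This is the stated bound. ∎

**Proof of Theorem 4.2.** We always have $b_k\le289K|W|D^2\eta_k^{-2}$. Lemma A.6 with $\kappa=2$ gives the first claim, which also covers type V.

Now let $P$ have type III or IV. Suppose the true instance lies in the neighborhood of Lemma A.2 and $\Pi_k$ is valid. The terms active, dispensable and independent refer to $P$. Write $\eta=\eta_k$ and
$$\chi=p_{aw}\min(m_a,\delta)^2/\eta^2 .$$
Then $p_{aw}n_a\le1+C\chi$. Whenever the denominators are nonzero,
$$\chi\le\frac{\min(m_a,\delta)^2}{\eta^2},\qquad\chi\le\frac{\delta}{\eta m_w},\qquad\chi\le\frac{\delta^2}{\eta m_am_w}.\tag{10}$$

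*Type IV.* If $w$ is indispensable, then $m_w\ge1/C$ by Lemma A.2(c). The second bound in (10) gives $\chi\le C/\eta$.

If $w$ is dispensable, then $A\setminus\{w\}$ is independent, because $P$ is not of type V. Lemma A.2(b) gives $\delta\le C(\sqrt\eta+m_w)$. Use the first bound in (10) when $m_w\le\sqrt\eta$, and the second otherwise. Again $\chi\le C/\eta$.

So Lemma A.6 applies with $\kappa=1$ and gives $O(\sqrt T)$.

*Type III.* Here $A$ is independent, so $\delta\le C\sqrt\eta$ by (3). There are three cases for the pair $(a,w)$.

1. If $a\notin A$, then $m_a\le C\eta$ by Lemma A.2(a), so $\chi\le C$.
2. If $w$ is indispensable, then $\chi\le C\delta/\eta\le C\eta^{-1/2}$.
3. Suppose $a\in A$ and $w$ is dispensable. Since $P$ is not of type IV, we have $A\setminus\{w\}=\{a\}$. The unique optimal policy of $P$ is then the point mass on $a$, so $m_a\ge1/C$. Every $\pi\in\Pi_k$ has $1-\pi(a)\le m_w+C\eta$, so $\delta\le C(m_w+\eta)$. If $m_w\le\eta$, the first bound in (10) gives $\chi\le C$. Otherwise $\delta\le Cm_w$, and the third gives $\chi\le C\delta/\eta\le C\eta^{-1/2}$.

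So Lemma A.6 applies with $\kappa=1/2$ and gives $O(T^{1/3})$. ∎

### A.4 Proofs for Section 4.3

**Lemma A.7.** If an $H$-easy box contains the true score matrix, step 4 of Fair-Adapt has regret at most $1+4DKH^3\log_2T$.

*Proof.* Under (E1) the regret is zero. Under (E2), consider an epoch of length $n$, a user $d$, and an arm $a\in A'\setminus\{w_d\}$. Given the past, the number $N$ of duels $(a,w_d)$ in this epoch is binomial with success probability at least $H^{-2}$.

Given $N$, the clipped estimate of $S_{da}$ has mean squared error at most $2/(N+1)$, including when $N=0$. Also $\mathbb E[1/(N+1)]\le H^2/n$. The next epoch thus has expected gap at most $2DKH^3/n$, and its length is $2n$. There are at most $\log_2T$ epochs after the first. ∎

**Proof of Theorem 4.3.** By Lemma B.1, step 1 costs $O(K\min(K,D)\Delta^{-2}\log(2DKT))$, including the contribution of its failure event. This is uniformly $O(\log T)$ near any instance.

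Suppose the winners are correct. In step 2, a given entry at a given level is off by more than $2^{-j}$ with probability at most $2(2DKT)^{-2}$. So all the boxes contain the true matrix, except with probability at most $1/T$. That exception adds at most $1$ to the regret.

If a correct box is accepted at level $j$, Lemma A.7 shows that steps 2 and 4 together cost
$$O\big(8^jDK\log(2DKT)\big)=O(T^{1/3}).\tag{11}$$
If no box is accepted, step 2 costs $O(T^{1/3})$ and Theorem 4.2 applies to step 3. This proves the first bound, and the second for types III, IV and V.

Now let $P$ have type I or II. In type I, every box sufficiently close to its score matrix satisfies (E1), by Lemma A.2(a).

In type II, $P$ is regular and $W\subseteq A$. By Lemma A.4, the map $\psi$ is locally Lipschitz in the columns in $A$, and its coordinates in $A$ are bounded below. For nearby $S$, the partial derivatives of $f_S$ at $\psi(S)$ are equal across $A$. Taylor's theorem therefore gives, for nearby $S'$,
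$$g_S(\psi(S'))\le C\|\psi(S')-\psi(S)\|_2^2\le C\sum_d\sum_{a\in A}(S_{da}-S'_{da})^2.$$
So every sufficiently close box satisfies (E2), with $A'=A$ and a fixed $H$.

In both types, there are a level $j_0$ and a neighborhood $U$ such that, for every $Q\in U$, a correct box at level $j_0$ is $2^{j_0}$-easy. For large $T$ this level is allowed in step 2, so a box is accepted at some level $j\le j_0$. The left side of (11) is then $O(\log T)$. ∎

### A.5 Proofs for Section 4.4

**Proof of Theorem 4.5.** (a) Identification costs $O(\log T)$ and exploration costs $O(T^\alpha)$, both locally uniformly. Put $Z=\sum_{d,a}|\hat S_{da}-S_{da}|$, so that $\mathbb EZ^2\le(DK)^2T^{-\alpha}$.

Let $\hat\pi$ be the committed policy, and let $\pi^*$ be a nearest optimal policy. Lemma A.5 gives
$$g_S(\hat\pi)\le D\|\hat\pi-\pi^*\|_1Z.\tag{12}$$
Since $\|\hat\pi-\pi^*\|_1\le2$ and $\alpha\le1-\alpha/2$, the uniform bound $O(T^{1-\alpha/2})$ follows.

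For a fixed instance, the optimal policies form the polytope of policies with $S\pi=u$. Hoffman's (1952) theorem states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Together with (2), it gives
$$\|\hat\pi-\pi^*\|_1\le C\|S\hat\pi-u\|_2\le C\sqrt{g_S(\hat\pi)}.$$
Then (12) yields $g_S(\hat\pi)\le CZ^2$. The total regret is $O(T^\alpha+T^{1-\alpha})=O(T^\alpha)$.

(b) The instance $Q$ in (8) does not depend on $T$. Substitute $R_T(Q)=O(T^\alpha)$.

(c) Almost every type IV instance is positive and regular. Cover these instances by countably many neighborhoods $V$ on which (9) holds uniformly.

Suppose $R_T(Q)=o(\sqrt T)$ on a subset of some $V$ of positive measure. Then, with $c$ as in (9), there is a $T_0$ for which
$$E=\{Q\in V:R_T(Q)<c\sqrt T/2\ \text{ for all }T\ge T_0\}$$
has positive measure. By Steinhaus's theorem, a set of positive measure meets all its sufficiently small translates. For large $T$, the set $E$ thus contains a pair $Q,Q^\epsilon$ with $\epsilon=T^{-1/4}$. This contradicts (9). ∎

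## Appendix B. Condorcet-Winner Identification Algorithm

Ahmed and Ghasemi adapt the tournament of Haddenhorst et al. (2021) so that users share samples. The following variant also tolerates exact ties between non-winners.

**Algorithm 3: Shared Knockout**

For $j=1,2,\dots$:

1. The first time a pair is needed at level $j$, play it $\lceil4^j\log(2DKT)\rceil$ times and store every user's empirical win rate.
2. For each user, scan the arms in order. Replace the current champion whenever the next arm beats it empirically.
3. For each user, compare the final champion with every other arm. If all these win rates, for all users, exceed $1/2+2^{-j}$, return the champions.

**Lemma B.1.** With probability at least $1-1/T$, Algorithm 3 uses $O(K\min(K,D)\Delta^{-2}\log(2DKT))$ of the first $T$ rounds, and any answer it returns within them is correct.

*Proof.* By Hoeffding's inequality, a win rate at level $j$ is off by more than $2^{-j}$ with probability at most $2(2DKT)^{-2}$. There are $D$ users, at most $K^2/2$ pairs and at most $T$ levels. A union bound gives failure probability at most $1/T$.

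Outside this event, a returned champion beats every other arm, so it is the winner. Once $2^{1-j}<\Delta$, every true winner survives step 2 and passes step 3. Each level uses at most $\min\{2KD,K^2\}$ pairs. Summing the geometric series over the levels gives the bound. ∎
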